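# Identifying Nonlinear Drift, Diffusion, and Causal Structure from Two Snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic differential equations (SDEs) are widely used to model populations, such as cells, that can be sampled at several times but cannot be followed individually. When the causal graph and the diffusion are both unknown, existing identifiability theorems for general nonlinear drift require a continuum of temporal marginals, whereas experiments supply only a few. We show that a weak structural assumption reduces the requirement to two. Consider an additive noise SDE on the torus of dimension $d\ge3$ in which no variable is directly regulated by all of the others. We prove that, for almost every initial density and almost every arbitrarily small perturbation of the self-regulation terms, two marginals separated by any prescribed time gap determine the drift, the diffusion matrix, and the causal graph. The interactions are arbitrary smooth functions, the graph may have cycles of any length, and the noise may be correlated. The structural assumption cannot be dropped for even one variable. For short gaps, a rank condition on the initial density identifies all SDEs in a bounded class at once. We also construct an estimator whose rate exponent depends on the in-degree of the graph and not on $d$.

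## 1. Introduction

This work shows that two temporal marginals of one population generically determine a nonlinear SDE and its causal graph, in every dimension $d\ge3$. The question arises in single-cell biology. Measuring a cell destroys it, so gene regulation must be inferred from unpaired samples taken at different times (Schiebinger et al., 2019). Such data can hide the rotational part of the drift, which carries negative feedback and oscillation (Weinreb et al., 2018).

Guan et al. (2026a) showed that a condition on the initial distribution can identify rotational drift, anisotropic diffusion, and causal structure together. Their theory assumes linear drift and a continuum of marginals, and they list both assumptions as limitations. Yu and Li (2026) removed the first. The second appears harder to avoid for nonlinear drift. Each time point gives one scalar equation for the $d$ unknown values $b_1(x),\dots,b_d(x)$, which suggests that at least $d$ time points are needed. A typical experiment has a handful of time points and far more genes.

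Our starting point is that this count ignores the causal graph. A marginal is a function of $d$ variables, while a regulatory mechanism is a function of fewer. One function of $d$ variables has room to determine any finite number of functions of $d-1$ variables. The difficulty is to use this across a time gap, during which every variable may come to influence every other.

### 1.1 Our Contributions

1. We develop an identifiability theory for SDEs in which no variable has all of the others as parents. The graph itself is unknown.

   (a) In Section 3.1, we introduce a rank condition on a density, called *rigidity*, and prove that it is generic. It implies that continuously observed marginals identify even time-dependent drift and diffusion (Theorem 6).

   (b) In Section 3.2, we prove that a rigid initial density and one nearby marginal identify every SDE in a bounded class, with Lipschitz stability (Theorem 7). Identifiability fails if a single component of the drift is left unrestricted (Proposition 8).

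   (c) In Section 3.3, we prove our main result: **two marginals at any prescribed gap almost surely determine the drift and the diffusion** (Theorem 10). Uniqueness is global, with no bound on the competing parameters.

2. In Section 4, we deduce that two snapshots determine the causal graph, without acyclicity, faithfulness, or interventions.

3. In Section 5, we give an estimator from $M$ unpaired samples per snapshot. For $C^\nu$ drifts of in-degree $s$, its error is $O(M^{-(\nu-2)/(2\nu+s+1)})$.

## 2. Background and Related Work

In this section, we fix the model, review earlier identifiability results, and credit the techniques that we adapt.

### 2.1 Additive Noise SDEs and Their Causal Graphs

Let $d\ge3$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. We consider

$$\mathrm dX_t=b(X_t)\,\mathrm dt+G\,\mathrm dW_t,\qquad X_0\sim p_0,\qquad H=GG^\top\succ0$$

on $\mathbb T^d$, where $p_0$ is a smooth positive density. With $\theta=(b,H)$, the marginals solve

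$$\partial_tp_t=L_\theta p_t,\qquad L_\theta f=\tfrac12\nabla\cdot(H\nabla f)-\nabla\cdot(bf).$$

The operator $L_\theta$ is linear in $\theta$, and we use the same notation for differences of parameters. We observe $p_0$ and $p_T$, and write $F(\theta)=e^{TL_\theta}p_0$.

The causal graph has an edge $j\to i$ when $b_i$ depends on $x_j$ (Boeken and Mooij, 2024; Guan et al., 2026a). To compare drifts with different graphs, we work in a linear space.

**Definition 1 (Admissible drift).** Let $\mathcal S$ be the space of sums $f_1+\dots+f_d$, where $f_j\in L^2(\mathbb T^d)$ does not depend on $x_j$. Let $\mathcal S_i\subset\mathcal S$ consist of the sums with $f_i=0$. A vector field $b$ is *admissible* if $b_i\in\mathcal S_i$ for every $i$. A *parameter* is a pair $(b,H)$ with $b$ admissible and $C^2$, and $H\succ0$.

If every node $i$ has a non-parent $j\ne i$, then $b$ is admissible. An example is the three-gene repressilator cycle with self-regulation.

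A function lies in $\mathcal S$ exactly when its Fourier coefficients vanish at all $m$ with $m_1\cdots m_d\ne0$. The same holds for $\mathcal S_i$ with the factor $m_i$ omitted. Hence these spaces are closed, and they are preserved by differentiation whenever the derivative lies in $L^2$. We write $\mathcal A$ for the algebra of functions generated by $\mathcal S$.

Let $\mathcal H^j$ be the $L^2$ Sobolev space of order $j$, with norm $\|\cdot\|_j$. For a vector field $v$ and a symmetric matrix $S$, put

$$|(v,S)|_j=\|v\|_j+\|\nabla\cdot v\|_j+|S|.$$

The pairs of finite norm with $v$ admissible form a space $\mathcal V^j$, which is Hilbert under an equivalent norm. Throughout, $k$ is a fixed integer larger than $d/2$.

### 2.2 Identifiability of SDE Parameters

For gradient drift and known diffusivity, the curve of marginals determines the drift (Hashimoto et al., 2016; Lavenant et al., 2024). Guan et al. (2026b) also identify a scalar diffusivity away from equilibrium. They further show that three snapshots at random times select the true gradient flow from any countable list of candidates.

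For linear drift, Guan et al. (2026a) characterize the initial laws that identify every SDE, and prove that almost every linear SDE is identified from any given initial law. Yu and Li (2026) prove that each sufficiently smooth, uniformly elliptic SDE on $\mathbb R^d$ is identified from a comeager set of initial densities. Both works observe the entire curve of marginals.

With known diffusion, Botvinick-Greenhouse and Yang (2026) and Nguyen and Malysheva (2026) use finitely many densities together with their time derivatives. For generic Gaussian marginals with a common mean, the latter show that $d$ times are necessary and sufficient to exclude polynomial residual drifts.

Graph structure has been used for stationary data. Dettling et al. (2023) treat linear drift. Schwank and Drton (2026a,b) identify a nonlinear drift when the diffusion and the graph are known, and the graph is acyclic or, under a concavity condition, has no 2-cycles. At stationarity the drift satisfies a differential equation whose coefficients are observed. Two transient snapshots give no such equation, because $\partial_tp_t$ is unobserved.

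### 2.3 Related Techniques

Counting functions by their number of variables goes back to work on Hilbert's thirteenth problem (Ostrowski, 1920; Vitushkin and Henkin, 1967). Sparse Jacobians are also a known source of identifiability in nonlinear ICA (Zheng et al., 2022). The Fredholm structure of parabolic inverse problems with final data, and its use for generic well-posedness, appear in Isakov (1991) and Choulli and Yamamoto (1996). We use a measure-theoretic version of the transversality theorem of Henry (2005), in the spirit of Hunt et al. (1992). The idea of verifying its hypothesis with rapidly oscillating perturbations is also Henry's.

## 3. Identification of Nonlinear SDEs from Temporal Marginals

We prove three identifiability theorems, which use progressively weaker observations: a continuum of marginals, two nearby marginals, and two marginals at an arbitrary gap. Standard parabolic estimates are collected in Appendix A, and the transversality lemma is proved in Appendix B.

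### 3.1 SDE Identifiability Under Continuous Observation

In the linear theory, an auto-rotationally invariant law is dangerous because a nonzero residual Fokker–Planck operator annihilates it. Our nonlinear condition excludes all residual operators with coefficients in $\mathcal S$.

Let $\Gamma_n=(2\pi/n)\mathbb Z^d\subset\mathbb T^d$ be the grid with $n^d$ points. Let $\mathcal S(\Gamma_n)$ be the space of sums of functions on $\Gamma_n$ that each omit a variable. Let $r$ be the number of multi-indices with $|\alpha|\le2$.

**Definition 2 (Rigidity).** A smooth function $p$ is *rigid* if, for some $n$ and every $x\in\mathbb T^d$, the linear map

$$J_x:\mathcal S(\Gamma_n)^r\to\mathbb R^{\Gamma_n},\qquad (J_xw)(\gamma)=\sum_{|\alpha|\le2}w_\alpha(\gamma)\,\partial^\alpha p(x+\gamma)$$

is injective.

Rigidity is open in the $C^2$ topology. It lets us read the coefficients of an operator from its action on the single function $p$.

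**Lemma 3.** *If $p$ is rigid, there are smooth functions $m_{\alpha,\gamma}$ such that, whenever $w_\alpha\in\mathcal S$ and $f=\sum_{|\alpha|\le2}w_\alpha\partial^\alpha p$,*

$$w_\alpha(x)=\sum_{\gamma\in\Gamma_n}m_{\alpha,\gamma}(x)\,f(x+\gamma)\quad\text{for almost every }x.\tag{1}$$

*In particular, for every integer $j\ge0$,*

$$|\eta|_j\le C_j\|L_\eta p\|_j\qquad\text{for all }\eta\in\mathcal V^j.\tag{2}$$

**Proof.** For almost every $x$, the tuple $w(x+\cdot)$ lies in $\mathcal S(\Gamma_n)^r$, and $J_x$ maps it to $f(x+\cdot)$. Apply the left inverse $(J_x^\top J_x)^{-1}J_x^\top$, which is smooth in $x$, and evaluate at $\gamma=0$. This gives (1). For $\eta=(v,S)$, all coefficients of

$$L_\eta p=\tfrac12\nabla\cdot(S\nabla p)-v\cdot\nabla p-(\nabla\cdot v)p$$

lie in $\mathcal S$, so (2) follows. ∎

We next specify what we mean by a generic initial density.

**Definition 4 (Random perturbations).** A *random series* on a torus is a sum $\sum_m\varepsilon_m\xi_m\varphi_m$. Here $\varphi_m$ runs through the constant $1$ and the Fourier sines and cosines, and the $\xi_m$ are independent and uniform on $[-1,1]$. The weights $\varepsilon_m>0$ are arbitrary, subject to decaying faster than every power of the frequency.

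A *random initial density* is the normalization of $f=q+\sum_m\varepsilon_m\xi_m\varphi_m$, where $q$ is any smooth positive function on $\mathbb T^d$ and $\sum_m\varepsilon_m<\min q$.

Random series are smooth and can be made arbitrarily small in $C^\infty$.

**Proposition 5 (Rigidity is generic).** *Let $p_t$ solve a fixed second-order linear parabolic equation with smooth, possibly time-dependent, coefficients, starting from a random initial density. Almost surely, the following hold for every $t\ge0$.*

*(a) $p_t$ is rigid.*

*(b) If $w_\alpha\in\mathcal A$ and $\sum_{|\alpha|\le2}w_\alpha\partial^\alpha p_t=0$ almost everywhere, then every $w_\alpha$ vanishes almost everywhere.*

**Proof.** Both properties are invariant under scaling, so we take $p_t=P_tf$, where $P_t$ is the solution operator. We treat $t>0$. The case $t=0$ is the same with one fewer variable.

We first note that the map

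$$f\mapsto\big(\partial^\alpha P_tf(x+\gamma)\big)_{|\alpha|\le2,\ \gamma\in\Gamma_n}\tag{3}$$

is onto, even when restricted to trigonometric polynomials. Otherwise a nonzero, finitely supported distribution $\mu$ would satisfy $P_t^*\mu=0$, contrary to backward uniqueness (Appendix A).

Next, for $\Omega\subset\Gamma_n$, let $V_\Omega$ be the space of functions in $\mathcal S(\Gamma_n)$ that vanish outside $\Omega$. We claim that

$$\dim V_\Omega\le d|\Omega|/n.\tag{4}$$

The alternating sum of a function in $\mathcal S(\Gamma_n)$ over the $2^d$ corners of any box is zero. Hence, for any $a\in\Gamma_n$, the function is determined by its values on $C_a=\{\gamma:\gamma_j=a_j\text{ for some }j\}$. Thus $\dim V_\Omega\le|\Omega\cap C_a|$, and averaging over $a$ gives (4).

For (a), fix $n>d(d+1+r)$ and a set $\Omega$ with $V_\Omega\ne\{0\}$, so that $1\le d|\Omega|/n$. Consider the triples $y=(t,x,w)$ in which $w\in V_\Omega^r$ is a nonzero vector at every point of $\Omega$. After lifting $x$ to $\mathbb R^d$, they form an open set of dimension at most

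$$d+1+rd|\Omega|/n\le(d+1+r)\,d|\Omega|/n<|\Omega|.$$

Define

$$\Phi(f,y)=\Big(\sum_\alpha w_\alpha(\gamma)\,\partial^\alpha P_tf(x+\gamma)\Big)_{\gamma\in\Omega}\in\mathbb R^\Omega .$$

This map is $C^1$ when $f$ ranges over a Sobolev space of high order. It is linear in $f$, and onto by (3). By the last statement of Lemma 16, almost surely $\Phi(f,\cdot)$ has no zero. Every nonzero element of $\ker J_x$ has some joint support $\Omega$, so (a) follows.

For (b), write $w_\alpha=Q_\alpha(g_1,\dots,g_K)$, with $g_l\in\mathcal S$ and integer polynomials $Q_\alpha$. This is possible because $\mathcal S$ contains the constants. Fix $K$, $Q$, $n$, and a set $\Omega$ with $|\Omega|>d+1+Kdn^{d-1}$. Repeat the preceding argument with $y=(t,x,g)$, where $g\in\mathcal S(\Gamma_n)^K$ and $w=Q(g)$ is nonzero at every point of $\Omega$. The dimension is again less than $|\Omega|$, so almost surely there is no zero. This holds simultaneously for the countably many choices of $K,Q,n,\Omega$.

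Consequently, given a relation as in (b), almost every grid $x+\Gamma_n$ meets $\{w\ne0\}$ in at most $d+1+Kdn^{d-1}$ of its $n^d$ points. Averaging over $x$ and letting $n\to\infty$ shows that $\{w\ne0\}$ is null. ∎

Rigid densities are therefore dense as well as open. As a first consequence, structure can replace the gradient assumption for time-dependent dynamics.

**Theorem 6 (Identifiability of time-dependent SDEs).** *Let $b(t,x)$ and $H(t,x)\succ0$ be smooth, with all entries in $\mathcal S$ at each time. From a random initial density, almost surely, the marginals $(p_t)_{0\le t\le T}$ determine $(b,H)$ on $[0,T]\times\mathbb T^d$ among all such pairs.*

**Proof.** The difference $(v,S)$ of two pairs with the same marginals satisfies

$$\tfrac12\sum_{i,j}\partial_i\partial_j(S_{ij}p_t)-\nabla\cdot(vp_t)=0.$$

After expansion, the coefficient of each $\partial^\alpha p_t$ lies in $\mathcal S$, so it vanishes by Proposition 5. The second-order coefficients give $S=0$. The first-order coefficients then give $v=0$. ∎

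### 3.2 SDE Identifiability from Two Nearby Snapshots

We return to autonomous additive noise SDEs. Let $\Theta(K)$ be the set of parameters with $\|b\|_{C^2}\le K$ and $K^{-1}I\preceq H\preceq KI$. As in the linear theory, a condition on $p_0$ alone identifies the entire class.

**Theorem 7 (Identifiability at short gaps).** *Let $p_0$ be rigid. For every $K$ there are $T_0,C>0$ such that, for all $0<T\le T_0$ and all $\theta,\tilde\theta\in\Theta(K)$,*

$$|\tilde\theta-\theta|_0\le C\Big(T^{-1}\|F(\tilde\theta)-F(\theta)\|_0+\|F(\tilde\theta)-F(\theta)\|_2\Big).$$

**Proof.** Let $\eta=\tilde\theta-\theta$, $p_t=e^{tL_\theta}p_0$, and $f(t)=L_\eta p_t$. By Duhamel's formula,

$$u:=F(\tilde\theta)-F(\theta)=\int_0^Te^{(T-t)L_{\tilde\theta}}f(t)\,\mathrm dt.$$

Schauder estimates give $\|p_t-p_{t'}\|_{C^2}\le C|t-t'|^{1/4}$ on $[0,1]$. Hence $\|f(t)\|_0\le C|\eta|_0$ and $\|f(t)-f(t')\|_0\le C|t-t'|^{1/4}|\eta|_0$. Lemma 15 and (2) now yield

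$$\|(T^{-1}-L_{\tilde\theta})u\|_0\ge\|L_\eta p_0\|_0-CT^{1/4}|\eta|_0\ge(c-CT^{1/4})|\eta|_0,$$

with $c>0$ depending only on $p_0$. Choose $T_0\le1$ with $CT_0^{1/4}\le c/2$. ∎

Admissibility cannot be dropped for even one component, whatever the initial density.

**Proposition 8 (One unrestricted component destroys identifiability).** *Let $(b,H)$ be a smooth parameter, let $p_0$ be smooth and positive, and let $T$ be sufficiently small. For every $\tilde H$ near $H$, there is a smooth drift $\tilde b$ such that $F(\tilde b,\tilde H)=F(b,H)$ and $\tilde b_i-b_i$ does not depend on $x_1$ for $i\ge2$. In particular, $\tilde b_i\in\mathcal S_i$ for all $i\ge2$.*

The proof is in Appendix C.

### 3.3 SDE Identifiability from Two Snapshots at an Arbitrary Gap

Without bounds on the gap and the parameters, no initial density identifies every SDE. The drifts $0$ and $(2\pi/T)e_1$ have the same transition kernel at time $T$. Likewise, no SDE is identified from every initial density, since a stationary start hides the unit of time. We therefore need genericity in both $p_0$ and the drift. We will show that it suffices to perturb how each variable regulates itself.

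The proof studies the response of the second snapshot to a rapidly oscillating change of the drift. By Appendix A, $F$ is a $C^1$ map from $\{(b,H)\in\mathcal V^k:H\succ0\}$ to $\mathcal H^{k+2}$. We extend its derivative to complex directions by linearity.

**Lemma 9 (Response to oscillations).** *Let $\theta$ be a smooth parameter, and put*

$$a=\tfrac12H_{11},\qquad D=a^{-1}\Big(\sum_jH_{1j}\partial_j-b_1\Big),\qquad \zeta=\mathrm iN,\quad N\in\mathbb N.$$

*Let $y\in\mathbb R^d$ have $y_1=0$, and let $g\in\mathcal S_1$ be smooth. Then*

$$v_N=a\,e^{\zeta x_1}\big((1+g/\zeta)e_1+y\big)$$

*is admissible. For every $\ell\ge1$, as $N\to\infty$,*

$$F'(\theta)(v_N,0)=e^{\zeta x_1}\sum_{l=1}^{\ell}\zeta^{-l}A_lp_T+O(N^{k+1-\ell})\quad\text{in }\mathcal H^{k+2},\tag{5}$$

*where the differential operators $A_l$ are*

$$\begin{aligned}A_1&=1,&A_2&=\partial_1+y\cdot\nabla+g-D,\\ A_3&=\partial_1\circ g-DA_2,\qquad&A_l&=-DA_{l-1}-a^{-1}[L_\theta,A_{l-2}]\quad(l\ge4).\end{aligned}\tag{6}$$

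**Proof.** Multiplication by $e^{\zeta x_1}$ preserves $\mathcal S_1$. Since $d\ge3$, a function of $x_1$ alone lies in every $\mathcal S_j$. Thus $v_N$ is admissible.

The left side of (5) is $u_T$, where $(L_\theta-\partial_t)u=\nabla\cdot(v_Np_t)$ and $u_0=0$. With $u=e^{\zeta x_1}U$, the equation becomes

$$\zeta^2U+\zeta DU+a^{-1}(L_\theta-\partial_t)U=\zeta p_t+(\partial_1+y\cdot\nabla+g)p_t+\zeta^{-1}\partial_1(gp_t).$$

For a time-independent operator $A$, we have $(L_\theta-\partial_t)Ap_t=[L_\theta,A]p_t$. Substituting $U=\sum_l\zeta^{-l}A_lp_t$ and matching powers of $\zeta$ gives (6).

Let $u^J$ be the expansion of $u$ truncated at $l=J\ge3$. It solves the equation with an error of $O(N^{k+3-J})$ in $\mathcal H^{k+2}$, uniformly on $[0,T]$. Its initial value is $O(N^{-m})$ in $\mathcal H^{-m}$ for every $m$, and $e^{TL_\theta}$ has a smooth kernel. Duhamel's formula therefore gives $\|u_T-u^J_T\|_{k+2}=O(N^{k+3-J})$. Take $J=\ell+2$ and absorb the last two terms into the remainder. ∎

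We now state the main theorem. The interactions between variables and the diffusion matrix are fixed arbitrarily.

**Theorem 10 (Generic identifiability from two snapshots).** *Let $d\ge3$ and $T>0$. Fix any smooth admissible drift $b^\circ$ and any $H\succ0$. Let*

$$b_i(x)=b_i^\circ(x)+h_i(x_i),\qquad i=1,\dots,d,$$

*where the $h_i$ are random series on $\mathbb T$. Let $p_0$ be a random initial density, with $h_1,\dots,h_d,p_0$ independent. Then, almost surely, $\theta=(b,H)$ is the only parameter whose SDE carries $p_0$ to $p_T$ in time $T$.*

The idea is that a competitor which existed with positive probability would have to follow perturbations of $h$. It can match the first two terms of (5), but it can match the third only if it is a rescaling of $\theta$.

**Proof.**

*Step 1: Discarding null sets.* Write $\theta_h$ for $\theta$, with $h\in\mathcal H^{k+1}(\mathbb T)^d$. Let $\Lambda$ be the set of $\lambda\in(0,\infty)^d$ such that $\lambda_i=\lambda_j$ whenever $H_{ij}\ne0$. For $\lambda\in\Lambda$, the pair $\lambda\theta=(\operatorname{diag}(\lambda)b,\operatorname{diag}(\lambda)H)$ is again a parameter. Consider the $C^1$ maps

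$$\Phi_1(h,\tilde\theta)=F(\tilde\theta)-F(\theta_h),\qquad\Phi_2(h,\lambda)=F(\lambda\theta_h)-F(\theta_h),$$

with values in $\mathcal H^{k+2}$. Almost surely, the following hold.

- (i) The density $p:=p_T$ has properties (a) and (b) of Proposition 5.
- (ii) Neither map has a transversal zero, in the sense of Lemma 16, with first coordinate $h$.
- (iii) If $I\ne\emptyset$ and $b_I$ depends only on $x_I$, then the $I$-marginal of $p_0$ is not the stationary density of $(b_I,H_{II})$.

For (i), condition on $h$ and use Proposition 5. For (ii), condition on $p_0$ and use Lemma 16. For (iii), condition on $h$: the stationary density is unique, and the law of the random $I$-marginal has no atoms. Fubini's theorem applies, as explained in Appendix B.

Fix a realization with these properties, and let $\tilde\theta=(\tilde b,\tilde H)$ be a parameter with $F(\tilde\theta)=p$. Tildes will denote the objects associated with $\tilde\theta$.

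*Step 2: The competitor is smooth.* Subtracting the Fokker–Planck equations at time $T$ gives

$$L_{\tilde\theta-\theta}\,p=\partial_t\tilde p_T-\partial_tp_T.\tag{7}$$

Suppose that $\tilde b$ and $\nabla\cdot\tilde b$ lie in $C^{j+1/2}$, as they do for $j=0$. Then $\partial_t\tilde p_T\in C^{j+5/2}$ by Schauder theory. By (7) and (1), $\tilde b$ and $\nabla\cdot\tilde b$ also lie in $C^{j+5/2}$. By induction, $\tilde b$ is smooth.

*Step 3: The competitor has the form $\lambda\theta$.* By Lemma 14, $F'(\tilde\theta)$ has closed range and finite-dimensional kernel. The zero $(h,\tilde\theta)$ of $\Phi_1$ is not transversal. Hence there is a finite-dimensional space $E\subset\mathcal H^{k+2}$ such that

$$F'(\theta)(e^{\zeta x_1}e_1,0)\in\operatorname{ran}F'(\tilde\theta)+E\qquad\text{for every }N.\tag{8}$$

The coefficient of $\partial_1$ is $2$ in both $D$ and $\tilde D$. We can therefore write

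$$\tilde D-D=y\cdot\nabla+g,\qquad y_1=0,\quad g\in\mathcal S_1.$$

Apply Lemma 9 to $\theta$ with the pair $(0,0)$, and to $\tilde\theta$ with this pair $(y,g)$. Then $\tilde A_2=A_2=\partial_1-D$, and

$$R:=\tilde A_3-A_3=\partial_1\circ g-(y\cdot\nabla+g)(\partial_1-D).\tag{9}$$

Both expansions act on the same density $p$, so their first two terms cancel:

$$Q_N:=\zeta N^{-k}\big(F'(\tilde\theta)(\tilde v_N,0)-F'(\theta)(v_N,0)\big)=N^{-k}\zeta^{-2}e^{\zeta x_1}Rp+O(N^{-1})$$

in $\mathcal H^{k+2}$. In particular, $Q_N$ converges weakly to zero.

By (8), $Q_N$ lies in the range of $(\eta,z)\mapsto F'(\tilde\theta)\eta+z$ on $\mathcal V^k\times E$. This range is closed, so the map has a bounded linear right inverse on it. We obtain

$$Q_N=F'(\tilde\theta)(w_N,S_N)+z_N,$$

where $(w_N,S_N,z_N)$ converges weakly to zero. The finite-dimensional components $S_N$ and $z_N$ converge to zero in norm. Apply $L_{\tilde\theta}$ to both expressions for $Q_N$, and use Lemma 14. The compact term in that lemma tends to zero, which leaves

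$$\tilde a\,N^{-k}e^{\zeta x_1}Rp=(\nabla\cdot w_N)\,p+w_N\cdot\nabla p+o(1)\quad\text{in }\mathcal H^k.\tag{10}$$

We remove the oscillation with the operators $\tau_Nf=N^ke^{-\zeta x_1}f$. Write $\langle m\rangle=(1+|m|^2)^{1/2}$. Since $N\le2\langle m\rangle\langle m+Ne_1\rangle$, these operators are uniformly bounded from $\mathcal H^k$ to $\mathcal H^{-k}$. Along a subsequence,

$$\tau_Nw_N\rightharpoonup w,\qquad\tau_N(\nabla\cdot w_N)\rightharpoonup c\qquad\text{in }\mathcal H^{-k}.$$

The limits have three properties.

- They lie in $L^2$. Indeed, the $m$th Fourier coefficient of $\tau_Nf$ is $N^k\hat f(m+Ne_1)$, and $N/\langle m+Ne_1\rangle\to1$, so Fatou's lemma applies.
- They lie in $\mathcal S$. If $m_1\cdots m_d\ne0$, then $m+Ne_1$ has no zero entry for large $N$, so the corresponding coefficients of $w_N$ and $\nabla\cdot w_N$ vanish.
- The first component of $w$ is zero. To see this, divide the identity $\tau_N(\nabla\cdot w_N)=\zeta(\tau_Nw_N)_1+\nabla\cdot(\tau_Nw_N)$ by $\zeta$ and pass to the limit.

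Applying $\tau_N$ to (10) now gives $\tilde a\,Rp=cp+w\cdot\nabla p$. By taking real parts, we may assume that $c$ and $w$ are real. The coefficients of $R$ lie in $\mathcal A$, so property (b) turns this relation into an identity of operators:

$$\tilde aR=c+w\cdot\nabla,\qquad w_1=0.$$

Thus $R$ has no second-order part and no $\partial_1$ term. By (9), its second-order symbol is, up to sign, the product of $y\cdot\xi$ and the principal symbol of $\partial_1-D$. The latter is nonzero, since the coefficient of $\partial_1$ in $\partial_1-D$ is $-1$. Hence $y=0$. Then $R=(\partial_1g)+gD$, whose $\partial_1$ coefficient is $2g$. Hence $g=0$.

We have shown that $\tilde D=D$. The same argument applies to every coordinate $i$. With $\lambda_i=\tilde H_{ii}/H_{ii}$, it gives $\tilde b_i=\lambda_ib_i$ and $\tilde H_{ij}=\lambda_iH_{ij}$. Symmetry of $\tilde H$ forces $\lambda\in\Lambda$, so $\tilde\theta=\lambda\theta$.

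*Step 4: Coordinates with different $\lambda_i$ do not interact.* Now $(h,\lambda)$ is a zero of $\Phi_2$, and it is not transversal. Since $\Lambda$ is finite-dimensional, the derivative of $\Phi_2$ in $h$ has finite rank on trigonometric polynomials.

In the direction $ae^{\zeta x_1}e_1$, this derivative has the expansion

$$e^{\zeta x_1}\sum_l\zeta^{-l}(\tilde A_l-A_l)p,$$

by Lemma 9 with $(y,g)=(0,0)$ on both sides, because $\tilde a=\lambda_1a$. Suppose that some term is nonzero, and let $l$ be the first such index. After multiplication by $N^{l-k-2}$, we obtain a weakly null sequence in $\mathcal H^{k+2}$ whose norms are bounded below. This is impossible in a finite-dimensional space. Hence $(\tilde A_l-A_l)p=0$ for all $l$.

Let $P=\tilde a^{-1}L_{\tilde\theta}-a^{-1}L_\theta$. Since $\tilde D=D$, we have $\tilde A_l=A_l$ for $l\le3$, and

$$\tilde A_4-A_4=-[P,A_2].$$

This operator has order at most two and coefficients in $\mathcal A$. By property (b), $[P,A_2]=0$. Using $A_3=-DA_2$, we then find

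$$\tilde A_5-A_5=-[P,A_3]=[P,D]A_2.$$

The second-order coefficients of $P$ and the first-order coefficients of $D$ are constant, so $[P,D]$ has order at most one. Property (b) applies again and gives $[P,D]A_2=0$. Since $A_2$ has a constant nonzero principal symbol, $[P,D]=0$. Therefore

$$[P,\partial_1]=[P,A_2+D]=0,$$

so the coefficients of $P$ do not depend on $x_1$. The coefficient of $\partial_j$ in $P$ is $-a^{-1}(\lambda_j/\lambda_1-1)b_j$. Repeating the argument in each coordinate, we conclude that

$$\partial_ib_j=0\qquad\text{whenever }\lambda_i\ne\lambda_j.\tag{11}$$

*Step 5: No rescaling is possible.* Suppose that $\lambda_i\ne1$, and let $I=\{j:\lambda_j=\lambda_i\}$. By (11), the coordinates in $I$ form an autonomous SDE. If $q_t$ denotes its marginal under $\theta$, then its marginal under $\tilde\theta$ is $q_{\lambda_it}$. Thus $q_T=q_{\lambda_iT}$, and $q_t$ is periodic from time $\min(T,\lambda_iT)$ onward.

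A nondegenerate diffusion on a torus converges to its stationary law, so $q_T$ is stationary. By backward uniqueness, so is $q_0$. This contradicts (iii). Hence every $\lambda_i$ equals $1$, and $\tilde\theta=\theta$. ∎

## 4. Causal Graph Identification from Two Snapshots

Guan et al. (2026a) show that the drift of an additive noise SDE determines its directed edges, and that $H_{ij}\ne0$ implies a noise source shared by $i$ and $j$. Theorem 10 makes both available from two snapshots.

**Corollary 11.** *Let $\mathcal G$ be a directed graph on $d\ge3$ nodes in which no node has all other nodes as parents. Let $b^\circ$ be any smooth drift with graph $\mathcal G$, and let $H\succ0$. In the setting of Theorem 10, the pair $(p_0,p_T)$ almost surely determines, among admissible models, all edges of $\mathcal G$ between distinct nodes, all pairs with $H_{ij}\ne0$, and the law on paths.*

**Proof.** The drift $b^\circ$ is admissible, so $(b,H)$ is identified. For $j\ne i$ we have $\partial_jb_i=\partial_jb_i^\circ$, which gives the edges. The triple $(p_0,b,H)$ determines the law on paths. ∎

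The form of genericity matters here. A statement about Lebesgue-almost every drift matrix concerns only the complete graph. In Corollary 11, the graph and all interactions are chosen first, and they may be chosen adversarially. The graph may be disconnected or contain 2-cycles, and effects along different paths may cancel.

## 5. Our Parameter Estimation Method

To pass from exact marginals to samples, we need the stability estimate

$$|\tilde\theta-\theta|_0\le C_0\,\|F(\tilde\theta)-F(\theta)\|_2\qquad\text{for all }\tilde\theta\in\Theta(K)\text{ with }\|\tilde b\|_{C^3}\le K.\tag{12}$$

For rigid $p_0$ and a fixed short gap, Theorem 7 gives (12) uniformly over $\theta\in\Theta(K)$. It also holds generically at long gaps.

**Proposition 12.** *In the setting of Theorem 10, for Lebesgue-almost every $T>0$, the following holds almost surely: for every $K$, there is a constant $C_0$ for which (12) holds.*

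The proof is in Appendix C.

Fix integers $\nu\ge3$ and $0\le s\le d-2$. Let $\Theta_{\nu,s}$ consist of the parameters in $\Theta(K)$ such that $\|b\|_{C^\nu}\le K$ and each node has at most $s$ parents other than itself. We observe independent samples $X_0^{(m)}\sim p_0$ and $X_T^{(m)}\sim p_T$, for $m=1,\dots,M$. The estimator does not know $p_0$ or the graph.

1. Set $\epsilon=M^{-\nu/(2\nu+s+1)}$. Take a minimal $\epsilon$-net $\mathcal N\subset\Theta_{\nu,s}$ for the norm $\|b\|_\infty+|H|$.

2. For each $\vartheta\in\mathcal N$, let $\kappa_\vartheta$ be its transition density at time $T$. Propagate the first sample to obtain
$$\hat q_\vartheta=\frac1M\sum_m\kappa_\vartheta(X_0^{(m)},\cdot).$$

3. Choose $\hat\theta=(\hat b,\hat H)\in\mathcal N$ to minimize
$$\|\hat q_\vartheta\|_0^2-\frac2M\sum_m\hat q_\vartheta(X_T^{(m)}).$$

4. Report $j\to i$ if $\hat b_i$ differs from its average over $x_j$ by more than $1/\log M$ in $L^2$. For $i\ne j$, report shared noise if $|\hat H_{ij}|>1/\log M$.

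**Theorem 13 (Estimation from two samples).** *If $\theta\in\Theta_{\nu,s}$ satisfies (12), then*

$$\mathbb E\big[\|\hat b-b\|_0+|\hat H-H|\big]\le C\,M^{-\frac{\nu-2}{2\nu+s+1}},$$

*where $C$ depends only on $C_0,d,\nu,K,T$ and $p_0$. With probability tending to one, the reported edges are the true edges, and the reported pairs are those with $H_{ij}\ne0$.*

**Proof.** There are finitely many graphs, and each $b_i$ is a $C^\nu$ function of at most $s+1$ variables. The entropy bound of Kolmogorov and Tikhomirov (1959) gives

$$\log|\mathcal N|\le C\epsilon^{-(s+1)/\nu}=CM\epsilon^2.$$

Choose $\vartheta^*\in\mathcal N$ within $\epsilon$ of $\theta$. Then $\|L_{\vartheta^*-\theta}p_t\|_{-1}\le C\epsilon$, so the energy estimate gives $\|F(\vartheta^*)-p_T\|_0\le C\epsilon$.

The kernels $\kappa_\vartheta$ are uniformly bounded. Each $\hat q_\vartheta$ is thus an average of bounded independent functions with mean $F(\vartheta)$. The bounded differences inequality and a union bound give

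$$\mathbb E\max_{\vartheta\in\mathcal N}\|\hat q_\vartheta-F(\vartheta)\|_0^2\le C(1+\log|\mathcal N|)/M\le C\epsilon^2.$$

Now condition on the first sample. The criterion in step 3 has expectation $\|\hat q_\vartheta-p_T\|_0^2-\|p_T\|_0^2$. The functions $\hat q_\vartheta-\hat q_{\vartheta^*}$ are bounded, with variance at most $C\|\hat q_\vartheta-\hat q_{\vartheta^*}\|_0^2$ under $p_T$. Put $\delta^2=(t+\log|\mathcal N|)/M$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-t}$,

$$\|\hat q_{\hat\theta}-p_T\|_0^2\le\|\hat q_{\vartheta^*}-p_T\|_0^2+C\delta\|\hat q_{\hat\theta}-\hat q_{\vartheta^*}\|_0+C\delta^2.$$

Absorb the middle term using the triangle and Young inequalities, and integrate over $t$. With the previous bounds, this gives $\mathbb E\|F(\hat\theta)-p_T\|_0^2\le C\epsilon^2$.

The energy estimate also shows that $F(\Theta_{\nu,s})$ is bounded in $\mathcal H^\nu$. By interpolation and Jensen's inequality, $\mathbb E\|F(\hat\theta)-p_T\|_2\le C\epsilon^{1-2/\nu}$. The rate follows from (12).

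Finally, the statistics in step 4 are Lipschitz in the error just bounded. The threshold tends to zero more slowly than that error, so Markov's inequality gives the last claim. ∎

## 6. Discussion

We have shown that the number of snapshots needed to identify a nonlinear, rotational SDE need not grow with the dimension. One missing parent per variable reduces it to two, even when it is not known which parents are missing. In the linear theory of Guan et al. (2026a), the causal graph is read from the parameters after they have been identified. Here the existence of a causal graph is also what makes identification possible.

The required information comes from dependence among the variables in the population. This suggests that heterogeneous starting populations are more informative than populations with independent coordinates, which are never rigid.

### 6.1 Limitations and Future Work

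First, we work on the torus, whose compactness is used in the Fredholm argument. Linear SDEs on $\mathbb R^d$ are therefore not a special case of our results. An extension to confining drifts on $\mathbb R^d$ would require weighted estimates.

Second, the two-snapshot theorems assume constant diffusion, no growth, and full observation of the state. Latent confounding is covered only through correlated noise.

Third, although the exponent in Theorem 13 does not depend on $d$, its constant does. It also deteriorates as the second snapshot approaches equilibrium. We do not claim that the exponent is optimal.

Finally, our estimator searches over a net and is not computationally efficient. It remains to be seen whether an iterative method such as APPEX (Guan et al., 2026a), restricted to admissible drifts, attains the same guarantees.

## Appendix A. Properties of the Fokker–Planck Semigroup

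We use the following standard facts (Ladyzhenskaya et al., 1968; Lunardi, 1995). None of them requires admissibility.

*Analytic semigroup.* Suppose that $f\mapsto\nabla\cdot(bf)$ is bounded from $\mathcal H^{j+1}$ to $\mathcal H^j$. This holds if $j=0$ and $b\in C^1$, if $j>d/2$ and $|\theta|_j<\infty$, or if $b$ is smooth. Then $L_\theta$ generates an analytic semigroup on $\mathcal H^j$, with domain $\mathcal H^{j+2}$. On bounded time intervals,

$$\|e^{tL_\theta}\|_{\mathcal H^j\to\mathcal H^{j+l}}\le Ct^{-l/2}\quad(l=0,1,2),\qquad\|e^{tL_\theta}-e^{tL_{(0,H)}}\|_{\mathcal H^j\to\mathcal H^j}\le Ct^{1/2}.\tag{13}$$

The constants are uniform under bounds on the first-order term, $H$, and $H^{-1}$.

The Cauchy integral for the semigroup shows that $F$ is analytic from the norm $|\cdot|_k$ to $\mathcal H^{k+2}$. Define

$$B_{\tilde\theta,\theta}\,\eta=\int_0^Te^{(T-t)L_{\tilde\theta}}L_\eta p_t\,\mathrm dt=\frac1{2\pi\mathrm i}\int e^{zT}(z-L_{\tilde\theta})^{-1}L_\eta(z-L_\theta)^{-1}p_0\,\mathrm dz,\tag{14}$$

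where the contour bounds a sector containing both spectra. Then $F(\tilde\theta)-F(\theta)=B_{\tilde\theta,\theta}(\tilde\theta-\theta)$ and $F'(\theta)=B_{\theta,\theta}$.

*Schauder estimates.* Uniformly over $\Theta(K)$, the curve $t\mapsto p_t$ is $\frac14$-Hölder on $[0,T]$ with values in $C^2$, and the transition density at time $T$ is bounded. If $b$ and $\nabla\cdot b$ lie in $C^{j+1/2}$, then solutions lie in $C^{j+5/2}$ at positive times. This applies also to $\partial_tp_t$, because the equation is autonomous.

*Backward uniqueness.* A solution of a parabolic equation with smooth coefficients on the torus that vanishes at one time vanishes at all earlier times (Lions and Malgrange, 1960). This includes solutions with distributional initial data, which are smooth at positive times and weakly continuous at time zero. Applying it to the adjoint equation shows that $P_t^*$ is injective on distributions.

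**Lemma 14.** *Let $\theta$ be a smooth parameter and let $j\ge0$. Then*

$$L_\theta B_{\theta,\theta}\,\eta=-L_\eta p_T+\mathcal K\eta,$$

*where $\mathcal K:\mathcal V^j\to\mathcal H^j$ is compact. If $p_T$ is rigid, then $B_{\theta,\theta}:\mathcal V^j\to\mathcal H^{j+2}$ has closed range and finite-dimensional kernel.*

**Proof.** Integration by parts in time gives the identity, with

$$\mathcal K\eta=e^{TL_\theta}L_\eta p_0+\int_0^Te^{(T-t)L_\theta}L_\eta\,\partial_tp_t\,\mathrm dt.$$

Since $p$ is smooth on $[0,T]\times\mathbb T^d$, (13) shows that $\mathcal K$ is bounded into $\mathcal H^{j+1}$. It is therefore compact into $\mathcal H^j$. If $p_T$ is rigid, (2) gives

$$|\eta|_j\le C\|B_{\theta,\theta}\eta\|_{j+2}+C\|\mathcal K\eta\|_j.$$

An operator that is bounded below up to a compact term has closed range and finite-dimensional kernel. ∎

**Lemma 15.** *Assume (13) and $T\le1$. Let $f:[0,T]\to\mathcal H^j$ be continuous, with $\|f(T)\|_j\le\rho$ and $\|f(t)-f(T)\|_j\le\rho(T-t)^{1/4}$. Then*

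$$(T^{-1}-L_\theta)\int_0^Te^{(T-t)L_\theta}f(t)\,\mathrm dt=\mathcal Mf(T)+O(\rho T^{1/4})\quad\text{in }\mathcal H^j,$$

*where $\mathcal M$ is a Fourier multiplier with values in $[1,2]$.*

**Proof.** By (13), the contribution of $f(t)-f(T)$ is at most $C\rho\int_0^Tt^{-3/4}\,\mathrm dt$. The contribution of $f(T)$ is

$$\Big(T^{-1}\int_0^Te^{tL_\theta}\,\mathrm dt+1-e^{TL_\theta}\Big)f(T).$$

Replacing $L_\theta$ by $L_{(0,H)}$ changes this by $O(\rho T^{1/2})$. The resulting multiplier is $(1-e^{-z})(1+1/z)$, with $z=\frac T2m^\top Hm$ and value $1$ at $z=0$. It is at most $2$, and it is at least $1$ because $e^z\ge1+z$. ∎

## Appendix B. A Transversality Lemma

Let $X$ and $Z$ be separable Banach spaces, and let $Y$ be an open subset of a separable Hilbert space. Let $\mathbf x=x^\circ+\sum_m\xi_mu_m$ be a random element of $X$, where the $u_m$ are fixed and the $\xi_m$ are independent real variables with densities. Let $\Phi:X\times Y\to Z$ be $C^1$.

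Call a zero of $\Phi$ *transversal* if, at that zero:

- $\partial_y\Phi$ has closed range and a kernel of finite dimension $\ell$; and
- the vectors $(\partial_x\Phi)u_m$ span a space of dimension greater than $\ell$ modulo the range of $\partial_y\Phi$.

**Lemma 16.** *Almost surely, there is no $y$ for which $(\mathbf x,y)$ is a transversal zero. In particular, if $\dim Y<\dim Z<\infty$ and the vectors $(\partial_x\Phi)u_m$ always span $Z$, then almost surely $\Phi(\mathbf x,\cdot)$ has no zero.*

**Proof.** Fix a transversal zero. Choose $\ell+1$ of the $u_m$ whose images are independent modulo the range, and let $U$ be their span. Let $\pi$ be the orthogonal projection onto $\ker\partial_y\Phi$. The operator

$$(u,\eta)\mapsto\big((\partial_x\Phi)u+(\partial_y\Phi)\eta,\ \pi\eta\big),\qquad u\in U,$$

is injective with closed range, so it is bounded below. Since $\Phi$ is $C^1$, there is a ball around the zero in which any two zeros $(x,y)$ and $(x',y')$ with $x-x'\in U$ satisfy

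$$\|x-x'\|+\|y-y'\|\le C\|\pi(y-y')\|.$$

Let $\mathcal E\subset X$ be the projection of the zeros in this ball. It meets each translate of $U$ in a Lipschitz image of a subset of $\mathbb R^\ell$, which is null because $\dim U=\ell+1$. As the projection of a Borel set in a Polish space, $\mathcal E$ is universally measurable. Conditioning on the remaining $\xi_m$ gives $\mathbb P(\mathbf x\in\mathcal E)=0$. By separability, countably many such balls cover all transversal zeros.

In the finite-dimensional case, every zero is transversal, because

$$\dim Z-\operatorname{rank}\partial_y\Phi>\dim Y-\operatorname{rank}\partial_y\Phi=\ell.\qquad∎$$

Transversality is an open condition on the derivative. Indeed, it says that for some span $U$ of finitely many $u_m$, the derivative restricted to the $U$ and $Y$ directions has closed range and a kernel of dimension less than $\dim U$. The exceptional events in Step 1 of Theorem 10 can therefore be taken to be countable unions of projections of Borel sets, jointly in $(p_0,h)$. This justifies the use of Fubini's theorem there.

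## Appendix C. Additional Proofs

**Proof of Proposition 8.** Let $p=p_T$, and let a bar denote averaging over $x_1$. For a function $g$ of mean zero, define $v=\mathcal Rg$ by

$$v_i=\frac{\partial_i\Delta^{-1}\bar g}{\bar p}\quad(i\ge2),\qquad v_1=\frac1p\,\partial_1^{-1}\Big(g-\sum_{i\ge2}\partial_i(v_ip)\Big).$$

The last bracket has zero average over $x_1$, and $\partial_1^{-1}$ denotes its primitive with zero average over $x_1$. Then $\nabla\cdot(vp)=g$, and $v_2,\dots,v_d$ do not depend on $x_1$. Since $\nabla\cdot v=(g-v\cdot\nabla p)/p$, we have $|(v,0)|_j\le C_j\|g\|_j$, uniformly for $T\le1$.

Consider the $C^1$ map

$$(g,\tilde H)\mapsto F(b+\mathcal Rg,\tilde H)-p,$$

with $g\in\mathcal H^k$ of mean zero and values in the mean-zero subspace of $\mathcal H^{k+2}$. Let $\mathcal D$ be its derivative in $g$ at $(0,H)$. Lemma 15 gives

$$(T^{-1}-L_\theta)\mathcal D=-\mathcal M+O(T^{1/4}).$$

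For small $T$, both the right side and $T^{-1}-L_\theta$ are isomorphisms between the relevant mean-zero subspaces. Hence so is $\mathcal D$. The implicit function theorem gives a zero $g$ for every $\tilde H$ near $H$, and we set $\tilde b=b+\mathcal Rg$.

It remains to check smoothness. Identity (7) reads

$$g=\tfrac12\nabla\cdot\big((\tilde H-H)\nabla p\big)+\partial_tp_T-\partial_t\tilde p_T.$$

If $g\in\mathcal H^j$ with $j\ge k$, then $|\tilde\theta|_j<\infty$, so $\partial_t\tilde p_T\in\mathcal H^{j+2}$. Thus $g\in\mathcal H^{j+2}$. By induction, $g$ and $\tilde b$ are smooth. ∎

**Proof of Proposition 12.** Almost surely, $p_t$ is rigid for every $t\ge0$. Fix such a realization, and write $B_T:\mathcal V^0\to\mathcal H^2$ for $B_{\theta,\theta}$ at gap $T$.

By Lemma 14, $B_T^*B_T$ is Fredholm of index zero for every $T>0$. By (14), it is real analytic in $T$. It is invertible for small $T$, by Lemma 15 and (2), exactly as in the proof of Theorem 7. The analytic Fredholm theorem shows that it is invertible outside a discrete set of gaps. By Fubini's theorem, for almost every $T$, it holds almost surely that $B_T$ is bounded below and that the conclusion of Theorem 10 is valid.

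By (14), $B_{\tilde\theta,\theta}\to B_T$ in operator norm as $\tilde H\to H$ and $\tilde b\to b$ in $C^1$. Since $F(\tilde\theta)-F(\theta)=B_{\tilde\theta,\theta}(\tilde\theta-\theta)$, estimate (12) holds in a $C^2$ neighborhood of $\theta$.

The remaining parameters in (12) have compact closure in $C^2$, and this closure does not contain $\theta$. On it, $\|F(\tilde\theta)-F(\theta)\|_2$ is continuous, and it is nonzero by Theorem 10. It is therefore bounded below, while $|\tilde\theta-\theta|_0$ is bounded above. ∎
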